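# A short proof of a corrected central limit theorem for robust kernel regression with unknown scale and functional ergodic data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the asymptotic normality of the kernel M-estimator of regression with a plug-in scale, for functional stationary ergodic data. The result is Theorem 4.2 of Almanjahie, Attouch, Fetitah and Louhab (2020), in corrected form. The score is continuous and monotone, and the small-ball, smoothness and conditional moment hypotheses are taken in the form in which their proof uses them. The scale estimator is consistent, with no rate required. If it depends on the sample, we add a Dini-type continuity condition on the score, which the usual scores satisfy. Counterexamples show that this condition cannot simply be omitted, that the published bias lacks a factor, and that its remainder must in general be random.

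**Keywords:** Ergodic process · Functional data · Kernel M-estimator · Martingale differences · Plug-in scale.

**Mathematics Subject Classification:** Primary 62G35 · Secondary 62G20.

## 1. Introduction

A kernel average of the responses can be ruined by a few outliers. The M-estimators of Huber (1964) limit this effect by passing the residuals through a score function. To make the result independent of the unit of measurement, the residuals are first divided by an estimated scale.

For independent functional covariates, such estimators were studied by Azzedine et al. (2008) with known scale, and by Boente and Vahnovan (2015) with unknown scale. Laïb and Louani (2010) treated kernel regression for ergodic functional data by martingale methods. Gheriballah et al. (2013) and Benziadi et al. (2016) considered M-estimators in that setting. Asymptotic normality with unknown scale appears in a note of Attouch et al. (2019), and is Theorem 4.2 of Almanjahie et al. (2020), referred to below as AAFL. The proof in AAFL splits a ratio into three terms and uses five lemmas, one of them imported.

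Our aim is a simpler proof. We center each score given the past *and the current distance to the target point*. The kernel weights are then predictable, and the estimating function is exactly a martingale plus a weighted sum of conditional means. No ratio has to be expanded, and the conditional variance is computed in one line. Monotonicity gives existence, consistency and normality together. The only limit theorem we quote is the martingale central limit theorem.

The statement printed in AAFL is false, so it cannot be proved word for word. We obtain its normalization and variance for the same bandwidths, with a corrected bias. Section 3 lists the changes to the hypotheses. One of them does not come from the proof in AAFL. That proof treats the estimated scale as a constant, and for a scale computed from the sample we need a mild continuity condition on the score. Without it the conclusion fails, even for the local median absolute deviation.

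The tools are known. Predictable weights are standard in regression with martingale errors; see Delattre and Gaïffas (2011). The kernel constants and their integral representation follow Ferraty et al. (2007). The inversion step goes back to Huber (1964) and is a monotone version of the convexity argument of Hjort and Pollard (1993). The scale is handled by Kolmogorov's dyadic chaining. The counterexamples adapt the bisection that makes thresholds unlearnable in sequential problems (Littlestone, 1988; Rakhlin et al., 2015; Dawid and Tewari, 2020).

Section 2 defines the estimator and Section 3 gives the hypotheses. The theorem is stated in Section 4 and the counterexamples in Section 5. Section 6 concludes. All proofs are in the Appendix.

## 2. The estimator and its target

Let $(X_i,Y_i)_{i\ge1}$ be a strictly stationary ergodic sequence distributed as $(X,Y)$, with values in $\mathcal E\times\mathbb R$, where $(\mathcal E,d)$ is a semi-metric space. Fix $x\in\mathcal E$, a score $\psi=\psi_x$ and a conditional scale $\sigma=\sigma(x)>0$. Put

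$$\psi_i(a,s)=\psi\Big(\frac{Y_i-a}{s}\Big),\qquad \Psi(u,a,s)=\mathrm E[\psi_1(a,s)\mid X_1=u].$$

The robust regression $\theta=\theta(x)$ solves $\Psi(x,\theta,\sigma)=0$.

For a kernel $K$ and a bandwidth $h=h_n$, write $D_i=d(x,X_i)$ and $K_i=K(D_i/h)$. Given a scale estimator $\widehat s$, the estimator $\widehat\theta$ is any measurable solution $a$ of

$$\sum_{i=1}^nK_i\,\psi_i(a,\widehat s)=0,\tag{1}$$

and is arbitrary if there is none. The usual $\widehat s$ is the local median absolute deviation (MAD). This is the median of the $|Y_i-\widehat m|$, where $\widehat m$ is the median of the $Y_i$, both taken with weights $K_i$.

## 3. Notations, hypotheses and comments

Let $\mathcal F_i$ be the $\sigma$-field generated by the first $i$ pairs. Let $\mathcal B_i$ be generated by $\mathcal F_i$ and $X_{i+1}$, and let $\mathcal G_i\subset\mathcal B_i$ be generated by $\mathcal F_i$ and $D_{i+1}$. Set

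$$\phi(r)=\mathrm P(D_1<r),\qquad \phi_i(r)=\mathrm P(D_i<r\mid\mathcal F_{i-1}),\qquad N=n\phi(h),\qquad \delta=h+N^{-1/2},$$

$$\lambda_2(u,a,s)=\mathrm E[\psi_1^2(a,s)\mid X_1=u],\qquad \Phi(r,a,s)=\mathrm E[\psi_1(a,s)\mid D_1=r]-\Psi(x,a,s).$$

Conditional expectations are integrals against regular conditional laws. We write $\mathcal N$ for a small closed rectangle centered at $(\theta,\sigma)$, and $C$ for a constant that may change from line to line. The hypotheses are numbered as in AAFL.

**(A1)** The score $\psi$ is continuous and monotone.

**(A2)** We have $h\to0$ and $N\to\infty$. For each $u\in(0,1]$, $\ \sum_{i\le n}\phi_i(uh)/N-\phi(uh)/\phi(h)\to0$ in probability.

**(A3)**

- (i) For $(a,s)\in\mathcal N$, the functions $\Psi(\cdot,a,s)$ and $\lambda_2(\cdot,a,s)$ are finite and continuous at $x$. Moreover $\lambda=\lambda_2(x,\theta,\sigma)>0$.
- (ii) $\Psi(x,a,s)=(\Gamma+o(1))(a-\theta)$ as $(a,s)\to(\theta,\sigma)$, with $\Gamma\ne0$.
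- (iii) $\Phi(r,a,s)=(\gamma+o(1))\,r$ as $(r,a,s)\to(0,\theta,\sigma)$.

**(A4)** For each $(a,s)\in\mathcal N$, almost surely:

- (i) $\mathrm E[\psi_i^2(a,s)\mid\mathcal B_{i-1}]=\lambda_2(X_i,a,s)$ and $\mathrm E[\psi_i^4(a,s)\mid X_i]\le c(a,s)<\infty$.
- (ii) $\mathrm E[\psi_i(a,s)\mid\mathcal G_{i-1}]=\mathrm E[\psi_i(a,s)\mid D_i]$.

**(A5)** The kernel is bounded, continuous at $0$, and zero on $[1,\infty)$. On $(0,1)$ it is positive and differentiable, with $K'<0$.

**(A6)** For each $u\in(0,1]$, $\phi(uh)/\phi(h)\to\tau(u)$. With $g_0(u)=uK(u)$, $g_1=K$ and $g_2=K^2$, put

$$\beta_j=g_j(1-)-\int_0^1g_j'(u)\tau(u)\,\mathrm du .$$

Then $\beta_1>0$ and $\beta_2>0$.

**(S)** We have $\widehat s\to\sigma$ in probability, and one of the following holds.

- (i) $\widehat s$ is nonrandom, or independent of the sample.
- (ii) For $(a,s),(a,s')\in\mathcal N$, $\ |\psi_1(a,s)-\psi_1(a,s')|\le H(Y_1)\,\omega(|s-s'|)$, where $\mathrm E[H^2(Y)\mid X]\le C$ and $\sum_{k\ge1}\omega(2^{-k})^{1/2}<\infty$.

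**Remark 3.1** The constants $\Gamma$ and $\gamma$ are the $\Gamma_1(x,\theta(x),\sigma)$ and $\Phi'(0,\theta(x))$ of AAFL. The $\beta_j$ include the boundary terms that appear in their proof. Our hypotheses differ from their printed list in four ways.

1. Condition (A2) is imposed at the radii $uh$, where the proof of their Lemma 7.1 applies it.
2. Conditions (A3) and (A4) hold for $s$ near $\sigma$, with joint remainders. Their Lemma 7.3 uses the expansions in this way, at a moving location and at the scale $\widehat s$. It also uses $\Psi(x,\theta,s)=0$, which is part of (A3-ii). That identity holds for odd $\psi$ under their symmetry assumption (A8-ii).
3. Condition (A4-ii) is the identity used to compute $A_i$ in their Lemma 7.3.
4. Their proof moves $\widehat s$ through conditional expectations as a constant. This is legitimate under (S-i), where we ask nothing of $\psi$ beyond (A1). Condition (S-ii) covers a scale computed from the sample.

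We do not assume consistency of $\widehat\theta$, strict monotonicity of $\psi$, or moments beyond the fourth.

**Remark 3.2** On $\mathcal N$, the ratio $(Y_i-a)/s$ takes its extreme values at corners. Hence (A1) and (A4-i) give

$$G_i=\sup_{\mathcal N}|\psi_i|\quad\text{satisfies}\quad \mathrm E[G_i^4\mid X_i]\le C.\tag{2}$$

Suppose that $\psi$ is locally absolutely continuous and $|u\psi'(u)|\le C(1+|\psi(u)|)$. Then (S-ii) holds with $H=C(1+G_1)$ and $\omega(t)=t$, with no further condition on the data. This covers the identity, Huber's score, $\arctan$, $\tanh$ and $|u|^p\operatorname{sign}u$ for $p>0$. Condition (S-ii) does not require a derivative: any Hölder modulus, and even $\omega(t)=|\log t|^{-3}$, is allowed.

## 4. Asymptotic results

Put

$$b=-\frac{\gamma\,\beta_0}{\Gamma\,\beta_1},\qquad v^2=\frac{\beta_2\,\lambda}{\beta_1^2\,\Gamma^2}.$$

**Theorem 4.1** Assume (A1)–(A6) and (S). Then Equation (1) has a solution with probability tending to one, $\widehat\theta\to\theta$ in probability, and

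$$\Big(\frac{n\phi(h)}{v^2}\Big)^{1/2}\big(\widehat\theta-\theta-B_n\big)\xrightarrow{\ \mathrm d\ }\mathrm N(0,1),\qquad\text{where } B_n=bh+o_p(h).$$

**Corollary 4.2** Under the same assumptions, one may take $B_n=bh$ if $nh^2\phi(h)$ is bounded, and $B_n=0$ if $nh^2\phi(h)\to0$.

The last assertion is the conclusion of Corollary 4.3 of AAFL. When $nh^2\phi(h)\to\infty$, the bias dominates, and the theorem amounts to $(\widehat\theta-\theta)/h\to b$ in probability.

## 5. Counterexamples to the printed statement

AAFL state the limit with $B_n=h\gamma\beta_0/\beta_1+o(h)$, and without (A4-ii) or the alternatives in (S). Both their conclusion and ours imply $\widehat\theta-\theta=O_p(\delta)$. The next result explains our changes on these points. It is not used in the proof of Theorem 4.1.

**Proposition 5.1** Each of the following occurs in a model that satisfies the printed hypotheses of Theorem 4.2 of AAFL, with $\widehat s$ the local MAD.

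- (a) The assumptions of Theorem 4.1 hold, and the limit fails with $B_n=h\gamma\beta_0/\beta_1+o(h)$.
- (b) The assumptions of Theorem 4.1 hold, and no nonrandom $B_n$ makes $\sqrt N(\widehat\theta-\theta-B_n)$ tight.
- (c) All those assumptions hold except (A4-ii), and $\widehat\theta-\theta$ is not $O_p(\delta)$.
- (d) Conditions (A1)–(A6) hold, $\psi$ is bounded, odd and Lipschitz, $\widehat s$ and $\widehat\theta$ are consistent, and $\widehat\theta-\theta$ is not $O_p(\delta)$.

## 6. Conclusion and future research

Under (A1)–(A6) and (S), the limit law of the estimator follows from one decomposition and three short lemmas. Part (d) of Proposition 5.1 shows that, for ergodic data, a consistent scale cannot be treated as known for every continuous monotone score. We do not claim that (S-ii) is the weakest sufficient condition, and finding that condition is a natural next question.

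## References

Almanjahie, I.M., Attouch, M.K., Fetitah, O., and Louhab, H., 2020. Robust kernel regression estimator of the scale parameter for functional ergodic data with applications. Chilean Journal of Statistics, 11, 73–93.

Attouch, M.K., Kaid, Z., and Louhab, H., 2019. Asymptotic normality of a robust kernel estimator of the regression function for functional ergodic data: Case of an unknown scale parameter. Comptes Rendus Mathématique, 357, 478–481.

Azzedine, N., Laksaci, A., and Ould-Saïd, E., 2008. On the robust nonparametric regression estimation for functional regressor. Statistics and Probability Letters, 78, 3216–3221.

Benziadi, F., Gheriballah, A., and Laksaci, A., 2016. Asymptotic normality of kernel estimator of ψ-regression functional ergodic data. New Trends in Mathematical Sciences, 1, 268–282.

Boente, G. and Vahnovan, A., 2015. Strong convergence of robust equivariant nonparametric functional regression estimators. Statistics and Probability Letters, 100, 1–11.

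Dawid, A.P. and Tewari, A., 2020. On learnability under general stochastic processes. arXiv:2005.07605.

Delattre, S. and Gaïffas, S., 2011. Nonparametric regression with martingale increment errors. Stochastic Processes and their Applications, 121, 2899–2924.

Ferraty, F., Mas, A., and Vieu, P., 2007. Nonparametric regression on functional data: Inference and practical aspects. Australian and New Zealand Journal of Statistics, 49, 267–286.

Gheriballah, A., Laksaci, A., and Sekkal, S., 2013. Nonparametric M-regression for functional ergodic data. Statistics and Probability Letters, 83, 902–908.

Hall, P. and Heyde, C.C., 1980. Martingale Limit Theory and Its Application. Academic Press, New York.

Hjort, N.L. and Pollard, D., 1993. Asymptotics for minimisers of convex processes. Preprint, arXiv:1107.3806.

Huber, P.J., 1964. Robust estimation of a location parameter. Annals of Mathematical Statistics, 35, 73–101.

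Laïb, N. and Louani, D., 2010. Nonparametric kernel regression estimation for functional stationary ergodic data: Asymptotic properties. Journal of Multivariate Analysis, 101, 2266–2281.

Littlestone, N., 1988. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. Machine Learning, 2, 285–318.

Rakhlin, A., Sridharan, K., and Tewari, A., 2015. Sequential complexities and uniform martingale laws of large numbers. Probability Theory and Related Fields, 161, 111–153.

## Appendix

**Proof of Theorem 4.1 and Corollary 4.2** Define

$$m_i(a,s)=\Psi(x,a,s)+\Phi(D_i,a,s),\qquad M_n(a,s)=N^{-1/2}\sum_{i=1}^nK_i\{\psi_i(a,s)-m_i(a,s)\}.$$

Both are almost surely continuous on $\mathcal N$, by (A1), (2) and dominated convergence. By (A4-ii), $m_i=\mathrm E[\psi_i\mid\mathcal G_{i-1}]$. Since $K_i$ is $\mathcal G_{i-1}$-measurable, $M_n(a,s)$ is a sum of martingale differences for each fixed $(a,s)$. By (A3),

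$$m_i(a,s)=\Gamma(a-\theta)+\gamma D_i+o(|a-\theta|+D_i)\quad\text{as }(D_i,a,s)\to(0,\theta,\sigma),\tag{3}$$

with a remainder bound that is nonrandom and free of $i$.

Fix $t\in\mathbb R$, and put $a_n=\theta+t\delta$ and $Z_n=M_n(\theta,\sigma)$. By (3) and Lemmas A.1 and A.3 below,

$$\begin{aligned}
L_n(t):=\frac1{N\delta}\sum_iK_i\psi_i(a_n,\widehat s)&=\frac{M_n(a_n,\widehat s)}{\sqrt N\,\delta}+\frac1{N\delta}\sum_iK_i\,m_i(a_n,\widehat s)\\
&=\frac{Z_n}{\sqrt N\,\delta}+\beta_1\Gamma t+\frac{\beta_0\gamma h}{\delta}+o_p(1)\\
&=\beta_1\Gamma\,(t-t_n)+o_p(1),
\end{aligned}$$

where $t_n=\{bh-Z_n/(\beta_1\Gamma\sqrt N)\}/\delta$. By Lemma A.2, $t_n=O_p(1)$.

The function $L_n$ is monotone. Sandwiching it between the points of a finite grid shows that the last $o_p(1)$ is uniform over bounded sets of $t$. Hence, for every $\varepsilon>0$,

$$L_n(t_n\pm\varepsilon)=\pm\beta_1\Gamma\varepsilon+o_p(1).$$

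With probability tending to one, the continuous monotone function $L_n$ therefore has a zero, and all its zeros lie within $\varepsilon$ of $t_n$. Thus $\widehat\theta-\theta=\delta(t_n+\rho_n)$ with $\rho_n=o_p(1)$. This gives consistency, and it can be rewritten as

$$\sqrt N\,\{\widehat\theta-\theta-(b+\rho_n)h\}=-\frac{Z_n}{\beta_1\Gamma}+\rho_n .$$

Lemma A.2 now yields the theorem, with $B_n=(b+\rho_n)h$. If $\sqrt Nh$ is bounded, then $\sqrt Nh\rho_n=o_p(1)$, and the corollary follows. □

The three lemmas are stated under the assumptions of Theorem 4.1.

**Lemma A.1** For $j=0,1,2$, $\ N^{-1}\sum_{i\le n}g_j(D_i/h)\to\beta_j$ in probability.

**Proof of Lemma A.1** Let $T_n(u)=N^{-1}\sum_i\mathbb 1\{D_i<uh\}$ for $0<u\le1$. It differs from $N^{-1}\sum_i\phi_i(uh)$ by a sum of martingale differences with variance at most $1/N$. So $T_n(u)\to\tau(u)$ in probability, by (A2) and (A6). The convergence also holds in $L^1$, because $T_n(u)\ge0$ and $\mathrm ET_n(u)=\phi(uh)/\phi(h)\to\tau(u)$. By (A5), $g_j$ is absolutely continuous on $[0,1)$, so

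$$N^{-1}\sum_ig_j(D_i/h)=g_j(1-)\,T_n(1)-\int_0^1g_j'(u)\,T_n(u)\,\mathrm du .$$

Since $\tau(1)=1$ and $\mathrm E|T_n(u)-\tau(u)|\le2$, dominated convergence finishes the proof. □

**Lemma A.2** $Z_n\xrightarrow{\ \mathrm d\ }\mathrm N(0,\beta_2\lambda)$.

**Proof of Lemma A.2** We use the martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1) in Lyapunov's form. If $\xi_{ni}$ are martingale differences for $(\mathcal G_i)$, if $\sum_i\mathrm E[\xi_{ni}^2\mid\mathcal G_{i-1}]$ tends in probability to a constant $w$, and if $\sum_i\mathrm E\xi_{ni}^4\to0$, then $\sum_i\xi_{ni}\to\mathrm N(0,w)$ in distribution.

Let $\xi_{ni}$ be the summands of $Z_n$. On $\{D_i<h\}$, (A4-i), (A3-i) and (3) give, uniformly in $i$,

$$\operatorname{Var}[\psi_i(\theta,\sigma)\mid\mathcal G_{i-1}]=\mathrm E[\lambda_2(X_i,\theta,\sigma)\mid\mathcal G_{i-1}]-m_i^2(\theta,\sigma)=\lambda+o(1).$$

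The conditional variances therefore sum to $(\lambda+o(1))N^{-1}\sum_iK_i^2$, which tends to $\beta_2\lambda$ by Lemma A.1. By (2), $\sum_i\mathrm E\xi_{ni}^4\le C/N\to0$. □

**Lemma A.3** If $a_n\to\theta$ is nonrandom, then $M_n(a_n,\widehat s)-Z_n\to0$ in probability.

**Proof of Lemma A.3** Write $\mathrm E_h=\mathrm E[\,\cdot\mid D_1<h]$. Orthogonality of martingale differences and stationarity give

$$\mathrm E\{M_n(a,s)-M_n(a',s')\}^2\le K(0)^2\,\mathrm E_h\{\psi_1(a,s)-\psi_1(a',s')\}^2.\tag{4}$$

*Location.* The variable $V=\psi_1(a_n,s)-\psi_1(\theta,s)$ has constant sign. So, by (3),

$$\mathrm E_h|V|=\big|\mathrm E_h\{m_1(a_n,s)-m_1(\theta,s)\}\big|\to0$$

uniformly for $s$ near $\sigma$. Hölder's inequality and (2) give $\mathrm E_hV^2\le(\mathrm E_h|V|)^{2/3}(\mathrm E_hV^4)^{1/3}\to0$. By (4), $M_n(a_n,s)-M_n(\theta,s)\to0$ in $L^2$, uniformly for $s$ near $\sigma$.

*Scale, under (S-i).* Let $q(s)=\{\psi_1(\theta,s)-\psi(0)\}^2$. As $s$ increases, $\psi_1(\theta,s)$ moves monotonically towards $\psi(0)$. Hence, for $|s-\sigma|\le\eta$,

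$$\{\psi_1(\theta,s)-\psi_1(\theta,\sigma)\}^2\le q(\sigma-\eta)-q(\sigma+\eta).$$

By (A3-i), the $\mathrm E_h$-mean of the right side converges to its mean given $X_1=x$. That mean tends to $0$ with $\eta$, by dominated convergence. Condition on $\widehat s$, and apply (4) and the location step.

*Scale, under (S-ii).* By the location step at $s=\sigma$, it suffices to show that $M_n(a_n,\widehat s)-M_n(a_n,\sigma)\to0$ in probability. Fix a large integer $l$. For $k\ge l$, let $\mathcal I_k$ be the partition of $[\sigma-2^{-l},\sigma+2^{-l}]$ into intervals of length $2^{-k}$. Write $\Delta_If$ for the increment of $f(a_n,\cdot)$ over $I$.

Since $\psi_1(a_n,\cdot)$ is monotone, $\sum_{I\in\mathcal I_k}|\Delta_I\psi_1|\le2G_1$. Each term of this sum is at most $H(Y_1)\omega(2^{-k})$. So (4) gives

$$\mathrm E\max_{I\in\mathcal I_k}|\Delta_IM_n|^2\le C\,\mathrm E_h\sum_{I\in\mathcal I_k}|\Delta_I\psi_1|^2\le C\,\omega(2^{-k})\,\mathrm E_h[G_1H(Y_1)]\le C\,\omega(2^{-k}).$$

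The binary expansion of $|s-\sigma|$ leads from $\sigma$ to $s$ through at most one interval of each $\mathcal I_k$. By continuity of $M_n$,

$$\mathrm E\sup_{|s-\sigma|\le2^{-l}}|M_n(a_n,s)-M_n(a_n,\sigma)|\le C\sum_{k\ge l}\omega(2^{-k})^{1/2}.$$

Since $\mathrm P(|\widehat s-\sigma|>2^{-l})\to0$, it remains to let $n\to\infty$ and then $l\to\infty$. □

This completes the proof of the main result.

**Proof of Proposition 5.1**

*The design.* Let $J_i,\epsilon_i,U_i$, $i\in\mathbb Z$, be independent. Here $J_i$ is an integer with $\mathrm P(J_i\ge j)=1/j$ for $j\ge1$, $\epsilon_i$ is a fair sign, and $U_i$ is uniform on $[0,1]$. Put $c_k=2^{5^k}$. The *level* $\kappa_i$ is the largest $k\ge0$ with $c_k\le J_i$, and is $0$ if $J_i=1$. Let $R_i$ be the last $l<i$ with $\kappa_l>\kappa_i$, and set

$$W_i=\sum_{R_i<l<i}\epsilon_l\,3^{R_i-l}\in(-\tfrac12,\tfrac12),\qquad X_i=\frac1{J_i+\frac12+W_i}.$$

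The value of $X_i$ determines $J_i$ and $W_i$. Take $x=0$, the usual distance, $K(u)=1-u^2$ on $[0,1)$, and $h=n^{-1/4}$.

We have $\phi_i(r)/r\to1$ uniformly as $r\to0$. So (A2), (A5) and (A6) hold, with $\tau(u)=u$, $N\sim h^{-3}$ and $\delta\sim h$.

In each model, $Y_i$ is a function of $(X_i,\epsilon_i,U_i)$, so the process is stationary and ergodic. Its conditional laws are continuous and symmetric, and $\theta=0$. The variables $\psi_i$ are bounded on $\mathcal N$, so the printed moment bounds hold after multiplying $\psi$ by a small constant.

By martingale orthogonality, a $K_i$-weighted average of uniformly bounded functions of $(X_i,\epsilon_i,U_i)$ is within $O_p(N^{-1/2})$ of the weighted average of their means given $X_i$. We use this repeatedly. It shows that the weighted empirical law of the $Y_i$ converges to the law of $Y$ given $X=0$. In each model that law has positive density at $0$ and at $\pm\sigma$, so the local MAD is consistent.

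Now let $n=c_k^4$ with $k\to\infty$, so that $h=1/c_k$. A level above $k$ has probability $c_k^{-5}$. With probability tending to one, the last index $R\le n$ of level above $k$ thus lies in $[-c_k^6,-2]$. We work on this event. Every $i\le n$ with $K_i>0$ then has $\kappa_i=k$ and $R_i=R$. For two such indices $i<j$, summing a geometric series gives

$$\epsilon_{R+1}W_i\ge\tfrac16,\qquad \epsilon_i(W_j-W_i)\ge\tfrac12\,3^{R-i}.\tag{5}$$

In (a)–(c) we take $\psi(u)=\alpha u$, so that $\widehat\theta$ is the weighted mean of the $Y_i$.

*(a)* Let $Y_i=X_i+\epsilon_iU_i$. Then $\widehat\theta/h\to\beta_0/\beta_1>0$ in probability. But $\gamma=\alpha/\sigma$, so the printed centering is wrong whenever $\alpha\ne\sigma$.

*(b)* Let $Y_i=X_iW_i/(\kappa_i+1)+\epsilon_iU_i$, for which $\gamma=0$. By (5) and Lemma A.1,

$$\epsilon_{R+1}\widehat\theta\ge\frac{(\beta_0/\beta_1+o_p(1))\,h}{6k+6}+O_p(h^{3/2}).$$

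Thus $\epsilon_{R+1}\sqrt N\,\widehat\theta\to\infty$ in probability. Since $\epsilon_{R+1}$ is a fair sign, no nonrandom centering gives tightness.

*(c)* Replace the covariate by $(1,W_i)/J_i\in\mathbb R^2$ with the maximum norm, so that $D_i=1/J_i$. The properties of the design are unchanged. Let $Y_i=W_i/(\kappa_i+1)+\epsilon_iU_i$. The regression function is continuous at the origin, and $\Phi=0$ because $\mathrm E[W_i\mid J_i]=0$. Yet (5) gives $\epsilon_{R+1}\widehat\theta\ge1/(6k+6)+O_p(h^{3/2})$, which is not $O_p(h)$.

*(d) The model.* Put $p_k=4^{-k-1}$, $e_k=3^{-c_k^7}$ and $A_k=e_k^{-2}$. Let $\psi$ be odd and continuous, with $\psi(u)=u$ on $[0,2]$. On $[2,\infty)$ let it rise linearly by $2^{-k}$ across each interval $[A_k(1-e_k),A_k(1+e_k)]$, $k\ge0$, and be constant elsewhere. It is bounded and 1-Lipschitz, and its slope on $[A_k/2,2A_k]$ is at most $e_k$.

Let $Q$ be the law that spreads mass $2/3$ uniformly on $[0,4/3]$ and mass $1/3$ uniformly on $[3,4]$. Its median is $1$. Given $X_i$, write $k=\kappa_i$ and $S_i=1+W_i/c_k$. Let $Y_i=\epsilon_i|Y_i|$, where $|Y_i|$ is generated from $U_i$ as follows:

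- with probability $1-3p_k$, it has law $Q$;
- with probability $p_k$, it is uniform on $[0,e_k]$ (a *small* point);
- with probability $p_k$, it is uniform on $[S_i,S_i+e_k]$ (a *middle* point);
- with probability $p_k$, it is uniform on $[A_kS_i,A_kS_i+e_k]$ (a *far* point).

At $X=0$ let $|Y|$ have law $Q$, so that $\sigma=1$.

The event $|Y_i|\le4/3$ always has conditional probability $2/3$. So, near $(a,s)=(0,1)$,

$$\Psi(0,a,s)=-\frac{2a}{3s},\qquad \Psi(u,a,s)=-\frac{2a}{3s}+O(e_k)\quad\text{for $u$ of level $k$}.$$

Here $u>1/c_{k+1}$, so $e_k=o(u)$. The conditional laws converge in total variation as $u\to0$. Hence (A3) holds with $\gamma=0$, and (A4) holds by construction. Consistency of $\widehat\theta$ follows from that of $\widehat s$, convergence of the weighted empirical law, and monotonicity.

*(d) The position of the MAD.* Return to $n=c_k^4$, and drop the subscript from $p_k,e_k,A_k$. Consider only indices with $K_i>0$. Weights are normalized to sum to one, and inequalities hold with probability tending to one. Note that $h$, $e$ and $N^{-1/2}$ are all $o(8^{-k})$.

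Each of the events $Y_i>e$ and $Y_i<-e$ has weight $\frac12-\frac p2+o_p(p)$. Hence $|\widehat m|\le e$.

Call $i$ *early* if $i\le0.9n$. By Lemma A.1, early indices have weight $0.9+o_p(1)$. Let $s_-$ be the largest $S_i$ over early $i$ with $\epsilon_i=1$, and $s_+$ the smallest $S_i$ over early $i$ with $\epsilon_i=-1$.

By (5), $\epsilon_i(S_j-S_i)\ge10e$ for $i<j$. So $S_j<s_-+10e$ forces $j$ to be early with $\epsilon_j=1$. Likewise, $S_j>s_+-10e$ forces $j$ to be early with $\epsilon_j=-1$. Also $|s_\pm-1|\le h/2$. Adding the contributions of $Q$, the small points and the middle points, we get

$$\text{weight}\{|Y_j|\le s_-+5e\}\le\tfrac{1-3p}2+p+0.45p+o_p(p)<\tfrac12,$$

$$\text{weight}\{|Y_j|\le s_+-5e\}\ge\tfrac{1-3p}2+p+0.55p+o_p(p)>\tfrac12 .$$

Therefore $s_-+4e\le\widehat s\le s_+-4e$.

*(d) The score.* For an early far point, it follows that $|Y_i|/\widehat s\le A(1-e)$ if $\epsilon_i=1$, and $|Y_i|/\widehat s\ge A(1+e)$ if $\epsilon_i=-1$. In both cases

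$$\psi(Y_i/\widehat s)=\epsilon_i\psi(A)-2^{-k-1}.$$

Every other far point has $\psi(Y_i/\widehat s)\le\epsilon_i\psi(A)+2^{-k-1}$. The remaining scores are $Y_i/\widehat s$ when $|Y_i|\le4/3$, and $2\epsilon_i$ when $3\le|Y_i|\le4$.

By symmetry, these remaining scores and the terms $\epsilon_i\psi(A)$ contribute $O_p(N^{-1/2})$ to the weighted mean. The weighted mean score at $a=0$ is thus at most

$$-(0.8+o_p(1))\,p\,2^{-k-1}=-(0.1+o_p(1))\,8^{-k}.$$

Since $\psi$ is 1-Lipschitz and $\widehat s\to1$, every solution of Equation (1) satisfies $|\widehat\theta|\ge8^{-k}/20$. As $\delta\sim2^{-5^k}$, the estimator is not $O_p(\delta)$. □
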